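\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{A Short Convergence Proof of Policy Iteration for Discrete-time LQG Mean Field Social Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Zhang, Wang and Chen for policy iteration in discounted linear-quadratic-Gaussian (LQG) mean field social control. The hypotheses are theirs. The initial gain stabilizes the discounted system, and either the weights satisfy $Q\ge0$, $R>0$ and a detectability condition, or they are possibly indefinite and a strict linear matrix inequality is feasible. First, the detectable case is shown to be contained in the other one. Subsequently, one telescoping identity and one completion of squares give stability and monotone convergence of the iterates, together with existence and uniqueness of the stabilizing Riccati solution. No eigenvector argument and no theorem on Riccati equations is used. Finally, for exact mean data satisfying a rank condition, convergence of the model-free iteration follows by comparing the coefficients of a quadratic form.
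\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ean} field (MF) models describe large populations whose members interact through an average \cite{HMC,LL}. In MF social control the agents cooperate to minimize the sum of their costs \cite{HCM}. For linear dynamics and quadratic costs, the decentralized feedback gains come from two algebraic Riccati equations (AREs). Policy iteration (PI), which goes back to Kleinman \cite{Kle} and Hewer \cite{Hew} for such equations, replaces each ARE by a sequence of linear equations. These can be solved from data when the dynamics are unknown \cite{BYB,JJ}.

Zhang, Wang and Chen \cite{ZWC} apply this method to discrete-time agents with coupled dynamics. Their main result, \cite[Theorem~1]{ZWC}, states that PI started from a stabilizer remains stabilizing and decreases to the stabilizing solution. It assumes either standard weights with detectability, or a strict linear matrix inequality (LMI) that permits indefinite weights. Their Theorem~2 is the same statement for the second ARE, and their Theorems~3 and~4 are the model-free versions. The two cases are treated separately, using quoted results on detectability and on solvability of the AREs. The argument for the indefinite case also uses an inequality that fails in general (see Section~\ref{sec:ex}).

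The closest complete proof known to us is the classical one by Newton's method, in Ran and Vreugdenhil \cite{RV} and Lancaster and Rodman \cite[Ch.~13]{LR}. It starts from a non-strict Riccati inequality, so it also covers equations with no stabilizing solution. Each iterate is shown to be stabilizing by a contradiction involving an eigenvector. The limit is then only known to have closed-loop spectrum in the closed unit disk, and a further argument, depending on the hypothesis, excludes the unit circle. Bu and Mesbahi \cite{BM} assume that a strict local minimizer exists, and combine continuation with an eigenvector argument. For multiplicative noise, the recent papers \cite{GWW,CWC} prove analogous theorems under a strict LMI. Both quote the existence of the stabilizing solution and work with the spectrum of a Lyapunov-type operator.

The proof given here compares every matrix with one strictly feasible point $\tilde P$ of the LMI. At $\tilde P$, the residual of the policy evaluation equation is positive definite for \emph{every} gain. Stability of the iterates and stability of the limit then follow from the same one-line estimate.

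The ingredients are classical. Modifying a cost by a quadratic storage function is due to Willems \cite{Wil}, and is a known way to make an indefinite problem definite or semidefinite \cite{HR,LWZ}. Once $\tilde P$ is available, our induction is the usual one for positive definite costs \cite{Kle,Hew}, applied to $P_k-\tilde P$. That detectability yields a strict dissipation inequality is known in turnpike theory \cite{GG,GPS}; we prove the form we need by the compactness argument behind Finsler's lemma \cite{Fin}. What this paper adds is the resulting simplification:
\begin{itemize}
\item Theorems~1 and~2 of \cite{ZWC} are proved, under their original hypotheses, by one argument for both cases. It dispenses with the eigenvector step and with the separate analysis of the limit, and it constructs the stabilizing solution.
\item Under these hypotheses and the rank conditions of \cite{ZWC}, Theorems~3 and~4 of \cite{ZWC} are obtained by solving the regression directly, with no Kronecker products and no separate kernel computation.
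\end{itemize}

Section~\ref{sec:prob} fixes the setting. Sections~\ref{sec:mb} and~\ref{sec:mf} treat the model-based and model-free iterations. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} concludes. The appendices contain the deferred proofs.

Throughout, $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $X\ge Y$ ($X>Y$) means that $X-Y$ is positive semidefinite (definite). We write $\|x\|_X^2=x^TXx$, also for indefinite $X$. A matrix $M$ is Schur if $M^t\to0$, or equivalently if its spectral radius is less than one. Time is indexed by $t$ and iterations by $k$.

\section{Problem Description}\label{sec:prob}
We follow the version of \cite{ZWC} with discounted cost. Agent $i\in\{1,\dots,N\}$ has state $x_{it}\in\mathbb R^n$, input $u_{it}\in\mathbb R^m$, and
\begin{align}
&x_{i(t+1)}=Ax_{it}+Gx_t^{(N)}+Bu_{it}+Dw_{it},\label{dyn}\\
&J_i=\mathbb E\sum_{t=0}^\infty\gamma^t\big[\|x_{it}-\Gamma x_t^{(N)}\|_Q^2+\|u_{it}\|_R^2\big].
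\end{align}
Here $x_t^{(N)}$ is the average state, the noises $w_{it}$ have mean zero, $Q\in\mathbb S^n$, $R\in\mathbb S^m$ and $0<\gamma<1$. The social cost is $\sum_iJ_i$.

For $X\in\mathbb S^n$, set
\begin{equation}
R_X=R+\gamma B^TXB,\qquad \kappa(X)=\gamma R_X^{-1}B^TXA,
\end{equation}
the latter when $R_X$ is invertible, and
\begin{equation}
\mathcal H(X)=\begin{bmatrix}\gamma A^TXA-X+Q&\gamma A^TXB\\ \gamma B^TXA&R_X\end{bmatrix}.
\end{equation}
Define $\bar\kappa$ and $\bar{\mathcal H}$ in the same way, with $(A,Q)$ replaced by
\begin{equation}\label{bar}
\bar A=A+G,\qquad \bar Q=(I-\Gamma)^TQ(I-\Gamma).
\end{equation}
The matrix $\bar Q$ is written $Q+Q_\Gamma$ in \cite{ZWC}. The two AREs are
\begin{align}
P&=\gamma A^TPA-\gamma^2A^TPBR_P^{-1}B^TPA+Q,\label{are1}\\
\Pi&=\gamma\bar A^T\Pi\bar A-\gamma^2\bar A^T\Pi BR_\Pi^{-1}B^T\Pi\bar A+\bar Q.\label{are2}
\end{align}
They determine the gains $K=\kappa(P)$ and $\bar K=\bar\kappa(\Pi)-K$ of the decentralized control $u_{it}=-Kx_{it}-\bar K\bar x_t$, where $\bar x_t$ is the expected average state. We are concerned with computing these gains. The asymptotic optimality of the control is a separate matter, which is neither used nor reproved here.

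\begin{definition}
A gain $L\in\mathbb R^{m\times n}$ is a $\gamma$-stabilizer of $(A,B)$ if $\sqrt\gamma(A-BL)$ is Schur. A solution $P\in\mathbb S^n$ of \eqref{are1} is stabilizing if $\kappa(P)$ is a $\gamma$-stabilizer of $(A,B)$, and likewise for \eqref{are2} with $\bar\kappa$ and $\bar A$. A pair $(E,C)$ is detectable if $E-FC$ is Schur for some $F$.
\end{definition}

The two alternative hypotheses are Assumptions~3 and~4 of \cite{ZWC}. The pairs in the first are deterministic, so detectability ``in the mean sense'' there is read as ordinary detectability.

\begin{assumption}\label{det}
$Q\ge0$, $R>0$, and both $(\sqrt\gamma A,\sqrt Q)$ and $(\sqrt\gamma\bar A,\sqrt Q(I-\Gamma))$ are detectable.
\end{assumption}

\begin{assumption}\label{lmi}
There are $\tilde P,\tilde\Pi\in\mathbb S^n$ with $\mathcal H(\tilde P)>0$ and $\bar{\mathcal H}(\tilde\Pi)>0$.
\end{assumption}

The independence assumption of \cite{ZWC} on the initial states will not be needed.

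\section{Model-based MF Social Control Design}\label{sec:mb}
For a gain $L$, let $M_L=\sqrt\gamma(A-BL)$ and define the residual
\begin{align}
\Phi_L(X)&=M_L^TXM_L-X+L^TRL+Q\nonumber\\
&=\begin{bmatrix}I\\-L\end{bmatrix}^T\mathcal H(X)\begin{bmatrix}I\\-L\end{bmatrix}.\label{phi}
\end{align}
This block form is common in the PI literature; see, e.g., \cite{PJ}. When $R_X$ is invertible, completing the square in $L$ gives
\begin{equation}\label{square}
\Phi_L(X)=\Phi_{\kappa(X)}(X)+(L-\kappa(X))^TR_X(L-\kappa(X)),
\end{equation}
where
\[
\Phi_{\kappa(X)}(X)=\gamma A^TXA-X+Q-\kappa(X)^TR_X\kappa(X).
\]
Thus \eqref{are1} reads $\Phi_{\kappa(P)}(P)=0$, and the iteration of \cite{ZWC} is
\begin{equation}\label{pi}
\Phi_{K_k}(P_k)=0,\qquad K_{k+1}=\kappa(P_k),\qquad k\ge0.
\end{equation}

Two lemmas are needed. The first is Lyapunov's criterion, stated as a comparison principle.

\begin{lemma}\label{cmp}
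Let $L\in\mathbb R^{m\times n}$ and $X,Y\in\mathbb S^n$.\\
a) If $M_L$ is Schur, then $\Phi_L(X)\le\Phi_L(Y)$ implies $X\ge Y$, and $\Phi_L$ has exactly one zero in $\mathbb S^n$.\\
b) If $X\ge Y$ and $\Phi_L(X)<\Phi_L(Y)$, then $M_L$ is Schur.
\end{lemma}

The second removes the case distinction.

\begin{lemma}\label{red}
Assumption~\ref{det} implies Assumption~\ref{lmi}.
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{t1}
Let Assumption~\ref{det} or Assumption~\ref{lmi} hold, and let $K_0$ be a $\gamma$-stabilizer of $(A,B)$. Then \eqref{pi} is well defined, \eqref{are1} has a unique stabilizing solution $P$, and:\\
a) $\sqrt\gamma(A-BK_k)$ is Schur for every $k\ge0$;\\
b) $P_k\ge P_{k+1}\ge P$ for every $k\ge0$;\\
c) $P_k\to P$ and $K_k\to K=\kappa(P)$.
\end{theorem}
\begin{proof}
Both lemmas and the theorem are proved in Appendix~\ref{appA}.
\end{proof}

For the second ARE, define $\bar\Phi_L$ by \eqref{phi} with the data \eqref{bar}. The iteration is
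\begin{equation}\label{pi2}
\bar\Phi_{K+\bar K_k}(\Pi_k)=0,\qquad \bar K_{k+1}=\bar\kappa(\Pi_k)-K.
\end{equation}
Here $K$ may be any fixed gain, such as the limit in Theorem~\ref{t1} or an estimate of it.

\begin{theorem}\label{t2}
Let Assumption~\ref{det} or Assumption~\ref{lmi} hold, and let $K+\bar K_0$ be a $\gamma$-stabilizer of $(\bar A,B)$. Then \eqref{pi2} is well defined, \eqref{are2} has a unique stabilizing solution $\Pi$, and:\\
a) $\sqrt\gamma(\bar A-B(K+\bar K_k))$ is Schur for every $k\ge0$;\\
b) $\Pi_k\ge\Pi_{k+1}\ge\Pi$ for every $k\ge0$;\\
c) $\Pi_k\to\Pi$ and $\bar K_k\to\bar K=\bar\kappa(\Pi)-K$.
\end{theorem}
\begin{proof}
This is deduced in Appendix~\ref{appB}.
\end{proof}

\section{Model-free MF Social Control Design}\label{sec:mf}
We use the system transformation of \cite{ZWC}. Fix two agents $i\ne j$. For states and inputs with finite means, let
\begin{align*}
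\Delta x_t&=\mathbb E[x_{it}-x_{jt}],&\Delta u_t&=\mathbb E[u_{it}-u_{jt}],\\
\bar x_t&=\mathbb E[x_t^{(N)}],&\bar u_t&=\mathbb E[u_t^{(N)}],
\end{align*}
where $u_t^{(N)}$ is the average input. By \eqref{dyn},
\begin{equation}\label{mean}
\Delta x_{t+1}=A\Delta x_t+B\Delta u_t,\qquad \bar x_{t+1}=\bar A\bar x_t+B\bar u_t.
\end{equation}
As in the theorems of \cite{ZWC}, these expectations are taken to be known exactly for $1\le t\le l$.

Abbreviate $(x_t,u_t)=(\Delta x_t,\Delta u_t)$. Given a gain $L$, consider the linear equations
\begin{align}
&\|x_t\|_X^2-\gamma\|x_{t+1}\|_X^2+2(u_t+Lx_t)^T\mathcal Kx_t\nonumber\\
&\qquad+\|u_t\|_\Lambda^2-\|Lx_t\|_\Lambda^2=\|x_t\|_{Q+L^TRL}^2,\label{reg}
\end{align}
for $1\le t<l$, in the unknown $(X,\mathcal K,\Lambda)\in\mathbb S^n\times\mathbb R^{m\times n}\times\mathbb S^m$. This is the regression of \cite{ZWC}, written row by row. For $L=K_k$, write it in coordinates as $\mathfrak A_k\theta=\mathfrak B_k$. The model-free step is
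\begin{equation}\label{ls}
\theta=(\mathfrak A_k^T\mathfrak A_k)^{-1}\mathfrak A_k^T\mathfrak B_k,\qquad K_{k+1}=(R+\Lambda)^{-1}\mathcal K.
\end{equation}
The next hypothesis is Assumption~5 of \cite{ZWC}.

\begin{assumption}\label{r1}
The matrix whose rows list the quadratic monomials in $(\Delta x_t,\Delta u_t)$, $1\le t<l$, has full column rank $(n+m)(n+m+1)/2$.
\end{assumption}

Equivalently, a quadratic form on $\mathbb R^{n+m}$ that vanishes at all these points is zero.

\begin{theorem}\label{t3}
Under the hypotheses of Theorem~\ref{t1} and Assumption~\ref{r1}, every $\mathfrak A_k$ has full column rank, and \eqref{ls} produces the gains of \eqref{pi}. At step $k$ it returns
\begin{equation}\label{sol}
(X,\mathcal K,\Lambda)=(P_k,\ \gamma B^TP_kA,\ \gamma B^TP_kB).
\end{equation}
In particular, $X\to P$ and $(R+\Lambda)^{-1}\mathcal K\to K$ as $k\to\infty$.
\end{theorem}
\begin{proof}
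The argument is given in Appendix~\ref{appB}.
\end{proof}

For the second ARE, use \eqref{reg} with $(x_t,u_t)=(\bar x_t,\bar u_t)$, with $\bar Q$ in place of $Q$, and with $L=K+\bar K_k$. Solve it by least squares and set $\bar K_{k+1}=(R+\Lambda)^{-1}\mathcal K-K$. Assumption~6 of \cite{ZWC} is the following.

\begin{assumption}\label{r2}
The rank condition of Assumption~\ref{r1} holds for the points $(\bar x_t,\bar u_t)$, $1\le t<l$.
\end{assumption}

\begin{theorem}\label{t4}
Under the hypotheses of Theorem~\ref{t2} and Assumption~\ref{r2}, this regression has full column rank at every step and returns $(\Pi_k,\gamma B^T\Pi_k\bar A,\gamma B^T\Pi_kB)$. In particular, $X\to\Pi$ and $(R+\Lambda)^{-1}\mathcal K-K\to\bar K$.
\end{theorem}
\begin{proof}
By the second equation in \eqref{mean}, the proof of Theorem~\ref{t3} applies to $(\bar A,B,\bar Q,R)$ and the gains $K+\bar K_k$, with Theorem~\ref{t2} in place of Theorem~\ref{t1}.
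\end{proof}

\begin{remark}
In \cite{ZWC}, Theorems~3 and~4 list only the rank conditions. Their proofs invoke Theorems~1 and~2, so the remaining hypotheses above are implicit there.
\end{remark}

\section{Numerical Example}\label{sec:ex}
Take $n=m=1$, $G=\Gamma=0$, and
\[
\gamma=\tfrac14,\qquad A=B=2,\qquad Q=\tfrac92,\qquad R=-1.
\]
Although $R<0$, Assumption~\ref{lmi} holds with $\tilde P=\tilde\Pi=2$, because
\[
\mathcal H(2)=\begin{bmatrix}9/2&2\\2&1\end{bmatrix}>0.
\]
The ARE is $2P^2-9P+9=0$. Its stabilizing root is $P=3$, with $K=3/2$ and $M_K=-1/2$. Starting from $K_0=1$, one finds
\[
P_0=\tfrac72,\qquad K_1=\tfrac75,\qquad P_1=\tfrac{127}{42},
\]
so that $P_0>P_1>P>\tilde P$.

The example shows that the choice of comparison matrix matters. Case (ii) of the proof of \cite[Theorem~1]{ZWC} relies on $P_k-P_0\ge0$, which fails here at $k=1$. Our proof uses $P_k-\tilde P\ge0$ instead.

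\section{Conclusion}\label{sec:con}
The convergence theorems of \cite{ZWC} have been proved under their original hypotheses by comparison with a strictly feasible point of the LMI. For $Q\ge0$ and $R>0$, detectability supplies such a point, so one induction covers both cases and also constructs the stabilizing solutions. The model-free results concern exact expectations, and the effect of sampling error is not addressed.

\appendices
\section{Proofs of Lemmas \ref{cmp}, \ref{red} and Theorem \ref{t1}}\label{appA}

\begin{proof}[Proof of Lemma~\ref{cmp}]
Put $M=M_L$, $Z=X-Y$ and $W=\Phi_L(Y)-\Phi_L(X)=Z-M^TZM$. Telescoping gives
\[
Z=\sum_{t=0}^{s-1}(M^t)^TWM^t+(M^s)^TZM^s.
\]

a) If $M$ is Schur and $W\ge0$, letting $s\to\infty$ gives $Z\ge0$. If $W=0$, it gives $Z=0$. So the affine map $\Phi_L:\mathbb S^n\to\mathbb S^n$ is injective, and hence bijective.

b) Since $Z\ge0$, the partial sums are bounded above by $Z$. Since $W>0$, this forces $M^t\to0$.
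\end{proof}

\begin{proof}[Proof of Lemma~\ref{red}]
Let $C=\sqrt Q$, and choose $F$ so that $M=\sqrt\gamma A-FC$ is Schur. Then $Y=\sum_{t\ge0}(M^t)^TM^t$ satisfies $Y-M^TYM=I$. For $z=(x,u)$ we have $z^T\mathcal H(-\varepsilon Y)z=c(z)+\varepsilon q(z)$, where
\begin{align*}
c(z)&=\|Cx\|^2+\|u\|_R^2\ge0,\\
q(z)&=\|x\|_Y^2-\gamma\|Ax+Bu\|_Y^2.
\end{align*}
If $z\ne0$ and $c(z)=0$, then $u=0$ and $\sqrt\gamma Ax=Mx$, so $q(z)=\|x\|^2>0$. Thus $c>0$ on the compact set $\{\|z\|=1,\ q(z)\le0\}$, and $c+\varepsilon q>0$ there for small $\varepsilon>0$. On the rest of the unit sphere, $c+\varepsilon q>0$ for every $\varepsilon>0$. Hence $\tilde P=-\varepsilon Y$ satisfies $\mathcal H(\tilde P)>0$. The same argument with $\bar A$ and $C=\sqrt Q(I-\Gamma)$ gives $\tilde\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{red}, in either case we may fix $\tilde P$ with $\mathcal H(\tilde P)>0$. By \eqref{phi},
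\begin{equation}\label{strict}
\Phi_L(\tilde P)>0\quad\text{for every }L.
\end{equation}
If $X\ge\tilde P$, then $R_X\ge R_{\tilde P}>0$, because $R_{\tilde P}$ is a diagonal block of $\mathcal H(\tilde P)$. So $\kappa$ is defined and continuous on $\{X\ge\tilde P\}$, and \eqref{square} gives
\begin{equation}\label{greedy}
\Phi_{\kappa(X)}(X)\le\Phi_L(X)\quad\text{for every }L\text{ and }X\ge\tilde P.
\end{equation}

\emph{Stability and monotonicity.} Suppose that $K_k$ is a $\gamma$-stabilizer. By Lemma~\ref{cmp}a) and \eqref{strict}, $P_k$ is uniquely defined and $P_k\ge\tilde P$. Hence $K_{k+1}$ is defined, and by \eqref{greedy} and \eqref{strict},
\begin{equation}\label{chain}
\Phi_{K_{k+1}}(P_k)\le\Phi_{K_k}(P_k)=0<\Phi_{K_{k+1}}(\tilde P).
\end{equation}
By Lemma~\ref{cmp}b), $K_{k+1}$ is a $\gamma$-stabilizer. Since $\Phi_{K_{k+1}}(P_{k+1})=0$, \eqref{chain} and Lemma~\ref{cmp}a) give $P_k\ge P_{k+1}$. By induction, a) holds and $P_0\ge P_1\ge\dots\ge\tilde P$.

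\emph{Convergence.} Being monotone and bounded, $P_k$ decreases to a limit $P\ge\tilde P$, and so $K_k\to K=\kappa(P)$. Passing to the limit in \eqref{pi} and using \eqref{strict},
\[
\Phi_K(P)=0<\Phi_K(\tilde P).
\]
Thus $P$ solves \eqref{are1}, and it is stabilizing by Lemma~\ref{cmp}b). This proves b) and c).

\emph{Uniqueness.} Let $P'$ be any stabilizing solution and $K'=\kappa(P')$. Lemma~\ref{cmp}a) and \eqref{strict} give $P'\ge\tilde P$. By \eqref{greedy},
\[
\Phi_K(P)=0=\Phi_{K'}(P')\le\Phi_K(P'),
\]
so $P\ge P'$ by Lemma~\ref{cmp}a). Exchanging the two solutions gives $P=P'$.
\end{proof}

\begin{remark}
Under Assumption~\ref{det}, $P$ is also the only positive semidefinite solution of \eqref{are1}. Indeed, $\Phi_K(P)=0\le\Phi_K(0)$ gives $P\ge0$. Any solution $P'\ge0$ lies above $\tilde P=-\varepsilon Y$, and so is stabilizing by Lemma~\ref{cmp}b).
\end{remark}

\begin{remark}
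Working with a strict LMI loses no case in which \eqref{are1} has a stabilizing solution $P$ with $R_P>0$. Repeat the proof of Lemma~\ref{red} with $M=M_K$ and $c(z)=z^T\mathcal H(P)z=\|u+Kx\|_{R_P}^2$. If $z\ne0$ and $c(z)=0$, then $u=-Kx$ and again $q(z)=\|x\|^2>0$. Hence $\mathcal H(P-\varepsilon Y)>0$ for small $\varepsilon>0$.
\end{remark}

\section{Proofs of Theorems \ref{t2} and \ref{t3}}\label{appB}

\begin{proof}[Proof of Theorem~\ref{t2}]
In terms of $L_k=K+\bar K_k$, the iteration \eqref{pi2} is \eqref{pi} for the data $(\bar A,B,\bar Q,R)$. The proof of Theorem~\ref{t1} used only a stabilizing initial gain and a strictly feasible point. Here these are $L_0$ and $\tilde\Pi$, the latter given by Assumption~\ref{lmi} or Lemma~\ref{red}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Substitute $x_{t+1}=Ax_t+Bu_t$ in \eqref{reg}. The difference of the two sides becomes a quadratic form $f$ evaluated at $(x_t,u_t)$. By Assumption~\ref{r1}, \eqref{reg} holds if and only if $f\equiv0$. The terms of $f(x,u)$ that contain $u$ are
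\[
2u^T(\mathcal K-\gamma B^TXA)x+u^T(\Lambda-\gamma B^TXB)u,
\]
and $f(x,-Lx)=-x^T\Phi_L(X)x$. Now $f\equiv0$ exactly when $f$ is independent of $u$ and vanishes for $u=-Lx$. Hence \eqref{reg} is equivalent to
\[
\mathcal K=\gamma B^TXA,\qquad\Lambda=\gamma B^TXB,\qquad\Phi_L(X)=0.
\]
Let $L=K_k$ be the $k$th gain of \eqref{pi}. By Theorem~\ref{t1}a) and Lemma~\ref{cmp}a), the only solution is \eqref{sol}. A linear system with exactly one solution has full column rank, and least squares returns that solution. Its update is $(R+\Lambda)^{-1}\mathcal K=\kappa(P_k)=K_{k+1}$. By induction the two iterations coincide, and the limits follow from Theorem~\ref{t1}c).
\end{proof}

\begin{thebibliography}{99}
\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, ``Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~3, pp.~221--252, 2006.
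\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol.~2, no.~1, pp.~229--260, 2007.
\bibitem{HCM} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Social optima in mean field LQG control: Centralized and decentralized strategies,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~7, pp.~1736--1751, 2012.
\bibitem{Kle} D. L. Kleinman, ``On an iterative technique for Riccati equation computations,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~1, pp.~114--115, 1968.
\bibitem{Hew} G. Hewer, ``An iterative technique for the computation of the steady state gains for the discrete optimal regulator,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~4, pp.~382--384, 1971.
\bibitem{BYB} S. J. Bradtke, B. E. Ydstie, and A. G. Barto, ``Adaptive linear quadratic control using policy iteration,'' in \emph{Proc. Amer. Control Conf.}, 1994, pp.~3475--3479.
\bibitem{JJ} Y. Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics,'' \emph{Automatica}, vol.~48, no.~10, pp.~2699--2704, 2012.
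\bibitem{ZWC} H. Zhang, B.-C. Wang, and S. Chen, ``Reinforcement learning for discrete-time LQG mean field social control problems with unknown dynamics,'' arXiv:2507.01420, 2025.
\bibitem{RV} A. C. M. Ran and R. Vreugdenhil, ``Existence and comparison theorems for algebraic Riccati equations for continuous- and discrete-time systems,'' \emph{Linear Algebra Appl.}, vol.~99, pp.~63--83, 1988.
\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford Univ. Press, 1995.
\bibitem{BM} J. Bu and M. Mesbahi, ``Global convergence of policy gradient algorithms for indefinite least squares stationary optimal control,'' arXiv:2002.05023, 2020.
\bibitem{GWW} L. Guo, B.-C. Wang, and G. Wang, ``Decentralized strategies for finite population LQG social control: A reinforcement learning approach,'' arXiv:2608.30244, 2026.
\bibitem{CWC} X. Cao, B.-C. Wang, and Y. Cao, ``Stabilizer design for policy iteration in stochastic linear quadratic control: A spectrum-assignment approach,'' arXiv:2608.05953, 2026.
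\bibitem{Wil} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~6, pp.~621--634, 1971.
\bibitem{HR} A. Hastir and T. Reis, ``Optimal control of infinite-dimensional dissipative systems,'' arXiv:2603.24507, 2026.
\bibitem{LWZ} N. Li, Y. Wei, and H. Zheng, ``Indefinite stochastic linear-quadratic optimal control problem for a Markov regime-switching model,'' arXiv:2608.10597, 2026.
\bibitem{GG} L. Gr\"une and R. Guglielmi, ``Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems,'' \emph{SIAM J. Control Optim.}, vol.~56, no.~2, pp.~1282--1302, 2018.
\bibitem{GPS} L. Gr\"une, F. Philipp, and M. Schaller, ``Strict dissipativity for generalized linear-quadratic problems in infinite dimensions,'' arXiv:2202.08178, 2022.
\bibitem{Fin} P. Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Comment. Math. Helv.}, vol.~9, pp.~188--192, 1936/37.
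\bibitem{PJ} B. Pang and Z.-P. Jiang, ``Robust reinforcement learning: A case study in linear quadratic regulation,'' arXiv:2008.11592, 2020.
\end{thebibliography}
\end{document}
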